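# THE MEMORY EXPONENT OF REPLAY-FREE POLICY EVALUATION FOR CONTINUOUS-STATE MEAN-FIELD GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a finite state space, the eligibility traces of the $N$ agents in a mean-field game can be merged state by state. The DoubleSWEET algorithm does this in one pass. It stores a number of reals independent of $N$ and keeps the $\mathcal O(N^{-1/2})$ error of one trace per agent. We determine how much of this saving survives on the state space $[0,1]^D$.

Fix a horizon $T\ge3$ and a positive trace decay. Suppose the transition densities are bounded away from zero and are Hölder of order $s_1$ in the next state and $s_2$ in the current state. Suppose also that rewards and features are $s_2$-Hölder, and that the interaction is Lipschitz in bounded population averages. We prove that the least memory with which a one-pass learner attains expected critic error $\mathcal O(N^{-1/2})$ is $N^\theta$ bits, up to logarithmic factors, where

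$$\theta=\min\left\{1,\ \max\left\{\frac1{1+2a+2b},\ \frac{(1-2a)_++(1-2b)_+}{2a+2b}\right\}\right\},\qquad a=\frac{s_1}D,\quad b=\frac{s_2}D .$$

Polynomial memory is therefore necessary at every finite smoothness. When $s_1+s_2\le D/2$, one trace per agent is optimal up to logarithms. For Lipschitz densities, $\theta$ equals $1/5$, $1/3$ and $1/2$ in dimensions one, two and three, and equals $1$ from dimension four on. The lower bound needs only one feature and no interaction. For $\theta<1$, it is matched by a randomized multilevel compression of the traces.

## 1 INTRODUCTION

In a finite-horizon mean-field game (MFG), a policy is usually evaluated against a population flow that has been generated and then frozen. A physical population cannot be replayed in this way. Anonymous (2026) therefore studies *replay-free* evaluation, in which the learner sees each transition of each agent once, in time order. That work gives two methods. The private method keeps a Dutch trace (van Seijen & Sutton, 2014) for every agent. DoubleSWEET builds on expected eligibility traces (van Hasselt et al., 2021) and keeps one trace for every state. At a fixed horizon, both are within $\mathcal O(N^{-1/2})$ of the mean-field critic, and DoubleSWEET stores only $\mathcal O(Sd+d^2)$ numbers for $S$ states and $d$ features.

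This compression relies on many agents sharing a state. Positions of pedestrians and charge levels of vehicles are continuous, and with probability one no two agents then share a state. Anonymous (2026) leaves that case as future work. One may hope that smooth dynamics allow nearby agents to share a trace at little cost.

We study the following question: **On a continuous state space, how much memory does a replay-free learner need to keep the $\mathcal O(N^{-1/2})$ error of private traces?**

The answer is governed by an integral $\int fh$, where $f$ is the expected trace at a state and $h$ is the value of that state. The learner must compress what it knows about $f$ before it sees any data on $h$. Oscillations on a grid of $K$ cells can contribute $K^{-a-b}$ to the integral, so all grids up to $K\asymp N^{1/(2a+2b)}$ matter. If $K\le N$, the agents in one cell of this finest grid reveal $f$ with squared signal-to-noise ratio $K^{2b-1}$, and $h$ with ratio $K^{2a-1}$. We show that each ratio below one reduces the usefulness of a stored bit by that factor.

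Our contributions are as follows. All concern a fixed horizon and the assumptions of Section 2.

- **Memory Lower Bound:** For $T\ge3$, every one-pass learner with error $\mathcal O(N^{-1/2})$ needs $\Omega(N^\theta)$ bits. On the boundary $s_1+s_2=D/2$, the bound is $\Omega(N/\log^2N)$.
- **The Multilevel Trace Algorithm:** For $s_1+s_2>D/2$, an algorithm that uses no agent identities attains this error with $\mathcal O(N^\theta\log^3N)$ bits. Otherwise private traces attain it with $\mathcal O(N\log N)$ bits.
- **Extensions:** Both bounds also hold for ridge LSTD($\lambda$). The lower bound also holds for estimating the true value function, so it is not an artifact of a particular update rule.

The closest earlier results come from three areas.

In semiparametric statistics, $s_1+s_2=D/2$ is the threshold for root-$N$ estimation of functionals such as the expected conditional covariance (Robins et al., 2009; Newey & Robins, 2018; McClean et al., 2024). We borrow bump priors with correlated signs and undersmoothed series fits from that work. In our problem the root-$N$ rate is attainable at every smoothness, and the threshold instead decides whether the traces can be compressed.

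In distributed inference, Ahlswede & Csiszár (1986) and Hadar et al. (2019) bound the communication needed to detect or estimate a correlation, and Braverman et al. (2016) apply strong data-processing inequalities to noisy observations of a hidden bit. Our lower bound follows this method. Tight bounds are also known for two-party density estimation at a point (Liu, 2021), for expectations of smooth kernels (Gopalan et al., 2025), and for one-pass regression (Quan & Lin, 2022). The two-party results of Hadar et al., Liu, and Gopalan et al. allow unlimited samples or exactly known distributions. The second term of $\theta$, and hence the linear-memory regime, comes from the finite sample.

Our algorithm combines the discrete multiwavelets of Alpert et al. (1993) with multilevel sampling (Heinrich, 2001). Unbiased random compression of a forward recursion appears in Tallec & Ollivier (2018). The issue here is that compression noise is itself compressed again at every step. We show that the memory forced by the lower bound suffices to keep this noise bounded. To our knowledge, neither the exponent $\theta$ nor a matching algorithm was known.

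## 2 PROBLEM SETUP

The state space is $\mathcal X=[0,1]^D$, and the fixed policy is absorbed into the dynamics. The initial states $X_0^1,\dots,X_0^N$ are iid with law $u_0$. Let $U_t$ be the empirical law at time $t$. Given the past, the agents move independently according to

$$X_{t+1}^i\sim p_t(X_t^i,y,U_t)\,dy,\qquad R_{t+1}^i=r_t(X_t^i,U_t),\qquad 0\le t<T. \tag{1}$$

The features $\phi_t:\mathcal X\to\mathbb R^d$ are known, and $\phi_T=0$.

Write $u(f)=\int f\,du$. For $s>0$ and $k=\lceil s\rceil-1$, let $\|f\|_s$ be the maximum of the sup norms of the derivatives of order at most $k$ and the $(s-k)$-Hölder constants of the derivatives of order $k$. Thus $s=1$ means Lipschitz. Fix $s_1,s_2>0$ and $B\ge2$. We assume the following for all $t,x,y$ and all laws $u,u'$.

- **(A1) Next-state regularity.** $p_t\ge1/B$ and $\|p_t(x,\cdot,u)\|_{s_1}\le B$.
- **(A2) Current-state regularity.** The functions $p_t(\cdot,y,u)$, $r_t(\cdot,u)$ and the coordinates of $\phi_t$ have $\|\cdot\|_{s_2}\le B$.
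- **(A3) Population regularity.** For some measurable $\Psi_t:\mathcal X\to\ell^2$ with $\sup_x\|\Psi_t(x)\|_{\ell^2}\le B$,
$$\int|p_t(x,y,u)-p_t(x,y,u')|\,dy+|r_t(x,u)-r_t(x,u')|\le\|u(\Psi_t)-u'(\Psi_t)\|_{\ell^2}.$$

On a finite state space, (A3) is equivalent, up to constants, to the population-Lipschitz assumption of Anonymous (2026).

The target is the mean-field Dutch critic of that work. Fix $\alpha>0$ and $\gamma,\lambda\in(0,1]$, and put $\beta=\gamma\lambda$. The representative agent $\bar X_t$ has law $u_t$ and moves with density $p_t(\bar X_t,\cdot,u_t)$. With $\bar e_{-1}=0$, define

$$H_t=u_t(\phi_t\phi_t^\top),\qquad A_t=I-\alpha H_t,\qquad \bar e_t=\phi_t(\bar X_t)+\beta A_t\bar e_{t-1}, \tag{2}$$

$$g_t=\mathbb E[\bar e_t\,r_t(\bar X_t,u_t)],\quad F_t=\mathbb E[\bar e_t\phi_t(\bar X_t)^\top],\quad J_t=\mathbb E[\bar e_t\phi_{t+1}(\bar X_{t+1})^\top]. \tag{3}$$

Then $w^{\rm MF}=w_T$, where $w_{-1}=w_0=0$ and

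$$w_{t+1}=w_t+\alpha\big[g_t+\gamma J_tw_t-F_tw_{t-1}-H_t(w_t-w_{t-1})\big]. \tag{4}$$

An **$M$-bit learner** reads the records $(t,i,X_t^i,R_{t+1}^i,X_{t+1}^i)$ once, in increasing order of $t$. It keeps $M$ bits between records and finally outputs $\widehat w$. It may be randomized, and its computation is unrestricted. It knows $N$, the features and the fixed parameters $D,s_1,s_2,B,T,d,\alpha,\gamma,\lambda$. We call the $N$ records with a given $t$ a *slice*.

Throughout, $a,b,\theta$ are as in the abstract. The letter $C$ denotes constants that depend only on the fixed parameters, and $N$ is sufficiently large in terms of those parameters. Note that $\theta<1$ exactly when $a+b>1/2$.

## 3 METHODOLOGY

We first restate the private method, then compress it, and finally show that no learner can compress substantially further.

### 3.1 BASE ALGORITHM: PRIVATE TRACES

Let $\widehat H_t=U_t(\phi_t\phi_t^\top)$ and $\widehat A_t=I-\alpha\widehat H_t$. Both algorithms in this paper use traces of the form

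$$\widehat e_0^{\,i}=\phi_0(X_0^i),\qquad \widehat e_{t+1}^{\,i}=\phi_{t+1}(X_{t+1}^i)+\beta\widehat A_{t+1}\big(\widetilde\Pi_{t+1}\widehat e_t\big)^i. \tag{5}$$

Here $\widetilde\Pi_{t+1}$ is an $N\times N$ matrix acting on the agent index. The statistics $\widehat g_t,\widehat F_t,\widehat J_t$ are the averages over $i$ of $\widehat e_t^{\,i}R_{t+1}^i$, $\widehat e_t^{\,i}\phi_t(X_t^i)^\top$ and $\widehat e_t^{\,i}\phi_{t+1}(X_{t+1}^i)^\top$. The critic follows (4) with the empirical statistics. The choice $\widetilde\Pi=I$ is the private method of Anonymous (2026).

### 3.2 THE MULTILEVEL TRACE ALGORITHM

Assume $a+b>1/2$. Let $\mathcal C_l$ be the partition of $\mathcal X$ into $K_l=2^{lD}$ dyadic cubes. Set

$$L=\min\{l:K_l\ge N^{1/(2a+2b)}\},\qquad K=K_L,\qquad Q=\lceil LN^\theta\rceil,\qquad Q_l=\min\{Q,K_l\}.$$

**Local Fits.** Let $\chi$ list an orthonormal basis, in $L^2([0,1]^D)$, of the polynomials of degree less than $\lceil\max\{s_1,s_2\}\rceil$. Its first entry is $1$. Let $\chi_c$ be $\chi$ with its argument rescaled to the cube $c$, and zero outside $c$. Given destinations $Y_i=X_{t+1}^i$ and one coordinate $e\in\mathbb R^N$ of the traces, define for $c\in\mathcal C_l$

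$$G_c=\frac{K_l}N\sum_i\chi_c(Y_i)\chi_c(Y_i)^\top,\quad v_c(e)=\frac{K_l}N\sum_i\chi_c(Y_i)e_i,\quad \pi_c(y)=\chi_c(y)^\top G_c^+v_c(e). \tag{6}$$

Here $G_c^+$ is the pseudoinverse, so $\pi_c$ is the least-squares fit to the traces arriving in $c$.

**Sampled Refinements.** Storing all $K$ finest fits would be too expensive. For each $l<L$, we independently draw a uniform subset $\mathcal S_l\subseteq\mathcal C_l$ of size $Q_l$, and set

$$\widehat z(y)=\pi_{\mathcal X}(y)+\sum_{l<L}\frac{K_l}{Q_l}\sum_{c\in\mathcal S_l}\Big(\sum_{c'\text{ child of }c}\pi_{c'}(y)-\pi_c(y)\Big),\qquad(\widetilde\Pi e)_i=\widehat z(Y_i). \tag{7}$$

Averaged over the draw, this sum telescopes to the finest fit.

**Algorithm 1 (Multilevel Trace Algorithm).** Start with $\widehat z=0$. For $t=0,\dots,T-1$:

1. Draw fresh sets $\mathcal S_l$. Open a zeroed table of pairs $(G_c,v_c)$ for $\mathcal X$, the drawn cubes and their children.
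2. For each record $(x,R,y)$, compute $e=\phi_t(x)+\beta\widehat A_t\widehat z(x)$ from the previous table. Add the record's contribution to $\widehat g_t,\widehat F_t,\widehat J_t,\widehat H_{t+1}$, to $\widehat H_0$ if $t=0$, and to each cube of the new table that contains $y$.
3. Update the critic by (4), and discard the previous table.

Output the projection of the critic onto a fixed ball that contains $w^{\rm MF}$ for every admissible environment.

**Remark 1** (Time and Space Complexity)**.** The two tables contain $\mathcal O(LQ)=\mathcal O(N^\theta\log^2N)$ cubes, independently of $T$. A record touches $\mathcal O(\log N)$ of them. Agent identities are never used.

For a function $f$, define the credits $m_t(f)=\mathbb E[\bar e_tf(\bar X_t)]$ and $\widehat m_t(f)=\frac1N\sum_i\widehat e_t^{\,i}f(X_t^i)$.

**Theorem 1** (Credit Consistency)**.** *Assume (A1)–(A3). Consider either the private traces or, when $s_1+s_2>D/2$, the traces of Algorithm 1, in exact arithmetic. For every $t<T$ and every deterministic $f$,*

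$$\mathbb E\frac1N\sum_i|\widehat e_t^{\,i}|^2\le C,\qquad \mathbb E|\widehat m_t(f)-m_t(f)|\le C\|f\|_{s_2}N^{-1/2}.$$

The proof is in Appendix C, Sec. C.1.

### 3.3 THEORETICAL ANALYSIS

**Parameter Level.** The credit bound passes to the critic and survives rounding.

**Theorem 2** (Memory Upper Bound)**.** *Assume (A1)–(A3). The bound $\mathbb E|\widehat w-w^{\rm MF}|\le CN^{-1/2}$ is attained by the private method with $CN\log N$ bits. If $s_1+s_2>D/2$, it is also attained by Algorithm 1 with $CN^\theta\log^3N$ bits.*

The proof is in Appendix C, Sec. C.2.

**Memory Level.** Let $\zeta(x)=x_1-\frac12$. Take $d=1$ and $u_0$ uniform. Set $\phi_0=\zeta$ and $r_2=\zeta$, and let all other features and rewards vanish. Let $\mathcal E_0$ consist of the environments

$$p_0(x,y)=1+\zeta(x)f(y),\qquad p_1(x,y)=1+h(x)\zeta(y),\qquad p_t=1\quad(t\ge2), \tag{8}$$

where $\int f=\int h=0$, $\|f\|_{s_1}\le1$ and $\|h\|_{s_2}\le1$. Since $|\zeta|\le\frac12$ and $\|\zeta\|_s\le1$ for all $s$, these satisfy (A1)–(A3) with $\Psi_t=0$. Larger $d$ is covered by appending zero features.

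**Theorem 3** (Memory Lower Bound)**.** *Let $T\ge3$ and $\gamma\lambda>0$. For every $C_0>0$ there are $c_*>0$ and $N_0$ such that the following holds for $N\ge N_0$. If an $M$-bit learner has $\mathbb E|\widehat w-w^{\rm MF}|\le C_0N^{-1/2}$ on every environment in $\mathcal E_0$, then*

$$M\ge\begin{cases}c_*N^\theta,&s_1+s_2\ne D/2,\\ c_*N/\log^2N,&s_1+s_2=D/2.\end{cases}$$

*The same bound holds for a learner that outputs $\widehat V_0$ with $\mathbb E\int|\widehat V_0-V_0|\le C_0N^{-1/2}$ on $\mathcal E_0$, where $V_0$ is the true time-zero value function.*

The proof is in Appendix D. It uses the memory limit only at the end of the first slice. By Theorem 2, the bound also applies to any learner required to stay within $\mathcal O(N^{-1/2})$ of the private critic.

**Extension to Conventional Traces and LSTD($\lambda$).** Replace $A_t$ and $\widehat A_t$ by $I$, and replace (4) by $w=(\eta I+\sum_t(F_t-\gamma J_t))^{-1}\sum_tg_t$ for a fixed $\eta>0$. Theorems 1–3 remain true, with constants depending on $\eta$. The proofs cover this case as well.

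**Remark 2** (Common Noise)**.** Suppose the kernels and rewards depend on an exogenous process that is independent of the initial states and the agents' own noise. If (A1)–(A3) hold for each of its paths, then conditioning on the path gives Theorem 2 for the critic of the realized environment.

## 4 EXAMPLES

We report no experiments. The following cases evaluate the exponent. When $s_1=s_2=s$, there are three regimes:

$$\theta=\begin{cases}1,&s\le D/4,\\[2pt] \dfrac D{2s}-1,&D/4\le s\le D/\sqrt8,\\[6pt] \dfrac D{D+4s},&s\ge D/\sqrt8.\end{cases}$$

Table 1: The optimal memory exponent $\theta$.

| $D$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | $\ge8$ |
|---|---|---|---|---|---|---|---|---|
| $s=1$ | 1/5 | 1/3 | 1/2 | 1 | 1 | 1 | 1 | 1 |
| $s=2$ | 1/9 | 1/5 | 3/11 | 1/3 | 5/13 | 1/2 | 3/4 | 1 |

For Lipschitz densities in dimension three, the finest grid has about $N^{3/4}$ cells, while Algorithm 1 stores about $N^{1/2}$ of them. In dimension four, no learner improves on private traces by more than a polylogarithmic factor.

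## 5 CONCLUSION

Under (A1)–(A3) and at a fixed horizon $T\ge3$, replay-free evaluation at the rate $N^{-1/2}$ costs $N^\theta$ bits up to logarithms. The population-independent storage of DoubleSWEET therefore cannot be extended to these Hölder classes. When $s_1+s_2\le D/2$, no polynomial saving over private traces is possible.

As in Anonymous (2026), our constants may grow exponentially with $T$. Our compression also uses the positive lower bound on the densities. Removing that assumption, closing the logarithmic gaps, and finding the optimal memory for errors larger than $N^{-1/2}$ remain open.

## REFERENCES

R. Ahlswede and I. Csiszár. Hypothesis testing with communication constraints. *IEEE Transactions on Information Theory*, 32(4), 1986.

B. Alpert, G. Beylkin, R. Coifman, and V. Rokhlin. Wavelet-like bases for the fast solution of second-kind integral equations. *SIAM Journal on Scientific Computing*, 14(1), 1993.

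Anonymous. Memory-efficient replay-free policy evaluation for mean-field games. Submission to ICLR 2027, 2026.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson. The communication complexity of distributed estimation, 2025. arXiv:2511.21015.

U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019. arXiv:1901.09100.

S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, LNCS 2179, 2001.

J. Liu. A few interactions improve distributed nonparametric estimation, optimally, 2021. arXiv:2107.00211.

A. McClean, S. Balakrishnan, E. H. Kennedy, and L. Wasserman. Double cross-fit doubly robust estimators: Beyond series regression, 2024. arXiv:2403.15175.

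W. K. Newey and J. M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation, 2018. arXiv:1801.09138.

M. Quan and Z. Lin. Optimal one-pass nonparametric estimation under memory constraint, 2022. arXiv:2208.08668.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 2009.

C. Tallec and Y. Ollivier. Unbiased online recurrent optimization. *ICLR*, 2018.

H. van Hasselt, S. Madjiheurem, M. Hessel, D. Silver, A. Barreto, and D. Borsa. Expected eligibility traces. *AAAI*, 2021.

H. van Seijen and R. S. Sutton. True online TD(λ). *ICML*, 2014.

## A APPENDIX

**Roadmap.**

- Sec. B analyzes one compression step.
- Sec. C propagates that analysis through the episode and proves Theorems 1 and 2.
- Sec. D proves Theorem 3 and can be read independently.

**Standard inequalities.** We use the following facts (see Boucheron et al., 2013). Information is measured in nats.

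- *Bernstein.* A sum of independent terms bounded by $\tau$, with total variance $\sigma^2$, deviates from its mean by $x$ or more with probability at most $2\exp(-x^2/(2\sigma^2+2\tau x))$.
- *Efron–Stein.* If $\Sigma$ is a function of independent variables and $\Sigma_i$ does not depend on the $i$th, then $\operatorname{Var}\Sigma\le\sum_i\mathbb E(\Sigma-\Sigma_i)^2$.
- *Bounded differences.* If changing any one of $n$ independent variables changes $\Sigma$ by at most $2\delta$, then $\mathbb Ee^{x(\Sigma-\mathbb E\Sigma)}\le e^{n\delta^2x^2/2}$.
- *Divergences.* $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$, and $\mathbb E_{P'}\varphi\le\mathrm{KL}(P'\|P)+\ln\mathbb E_Pe^\varphi$.

## B ONE-STEP COMPRESSION LEMMA

**Explanation.** We split the incoming traces into a smooth function of the destination and a noise term. On level $l$, their energies are of order $K_l^{-2a}$ and $K_l/N$. This estimate controls both the size of the compressed traces and the sampling error. We allow an arbitrary incoming vector, so that the lemma can be applied repeatedly.

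**Formal construction.** Assume $a+b>1/2$. Give $\mathbb R^N$ the inner product $\langle e,e'\rangle=\frac1N\sum_ie_ie_i'$ and the associated norm $\|\cdot\|$. Let $Y_i\sim p_i$ be independent, with $p_i\ge1/B$ and $\|p_i\|_{s_1}\le B$. The sets $\mathcal S_l$ are independent of $Y$. Write $f(Y)=(f(Y_i))_i$.

The map $\Pi_c:e\mapsto\pi_c(Y)$ is an orthogonal projection. The spaces of piecewise polynomials are nested. Hence the maps $\Delta_c=\sum_{c'\text{ child of }c}\Pi_{c'}-\Pi_c$ are orthogonal projections, and their ranges are orthogonal to each other and to that of $\Pi_{\mathcal X}$. We have

$$\Pi:=\sum_{c\in\mathcal C_L}\Pi_c=\Pi_{\mathcal X}+\sum_{l<L}\sum_{c\in\mathcal C_l}\Delta_c,\qquad\widetilde\Pi=\Pi_{\mathcal X}+\sum_{l<L}\frac{K_l}{Q_l}\sum_{c\in\mathcal S_l}\Delta_c .$$

Since $K^{2a+2b}\asymp N$, we have $K^2/N\asymp K^{(1-2a)+(1-2b)}$. The definition of $\theta$ therefore gives

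$$L\max\{K^{(1-2a)_+},\,K^{(1-2b)_+},\,K^2/N\}\le CQ,\qquad Q^{1+2a+2b}\ge N. \tag{B.1}$$

**Lemma 1** (Stability and Accuracy of One Compression)**.** *For deterministic $e\in\mathbb R^N$ and $f$,*

$$\mathbb E\|\widetilde\Pi e\|^2\le C\|e\|^2,\qquad\mathbb E\langle\widetilde\Pi e-e,f(Y)\rangle^2\le C\|e\|^2\|f\|_{s_2}^2/N.$$

*Proof.* By scaling, assume $\|e\|=\|f\|_{s_2}=1$.

**Step 1: the local fits are well conditioned.** Let $\mathcal G$ be the event that $\frac1{2B}I\preceq G_c\preceq2BI$ for all cubes of levels $0,\dots,L$. We have $\frac1BI\preceq\mathbb EG_c\preceq BI$. Each entry of $G_c$ is a sum of independent terms bounded by $CK/N$, with total variance at most $CK/N$. Bernstein's inequality and a union bound give

$$\mathbb P(\mathcal G^c)\le CK\exp(-N/(CK)). \tag{B.2}$$

Because $a+b>1/2$, the ratio $N/K$ grows as a positive power of $N$. So (B.2) decays faster than every power of $N$.

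Let $n_c$ be the number of points in $c\in\mathcal C_l$. On $\mathcal G$, the first diagonal entry of $G_c$ gives $n_c\le2BN/K_l$.

**Step 2: energy on each level.** Define

$$z(y)=\frac{\sum_ie_ip_i(y)}{\sum_ip_i(y)},\qquad\nu_i=e_i-z(Y_i),\qquad\bar\nu_i=|e_i|+\|z\|_\infty .$$

After division by $N$, the numerator and denominator of $z$ have $s_1$-norm at most $B$, and the denominator is at least $1/B$. Hence $\|z\|_{s_1}\le C$. Also $|\nu_i|\le\bar\nu_i$ and $\|\bar\nu\|\le C$. By construction,

$$\sum_i(e_i-z(y))\,p_i(y)=0\qquad\text{for all }y. \tag{B.3}$$

Fix $c\in\mathcal C_l$. Identity (B.3) gives $\mathbb Ev_c(\nu)=0$. By independence,

$$\mathbb E|v_c(\nu)|^2\le\frac{K_l^2}{N^2}\sum_i\bar\nu_i^2\,\mathbb E|\chi_c(Y_i)|^2\le\frac{CK_l}N .$$

Since $\|\Pi_c\nu\|^2=K_l^{-1}v_c(\nu)^\top G_c^+v_c(\nu)$, we get $\mathbb E[\mathbf 1_{\mathcal G}\|\Pi_c\nu\|^2]\le C/N$. Summing over the children of $c$ gives $\mathbb E[\mathbf 1_{\mathcal G}\|\Delta_c\nu\|^2]\le C/N$ for $l<L$.

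The projection $\Delta_c$ ignores points outside $c$ and annihilates the polynomials used in the fits. The cube has side $K_l^{-1/D}$, so Taylor's theorem gives

$$\|\Delta_cz(Y)\|^2\le C\frac{n_c}NK_l^{-2a},\qquad\|\Delta_cf(Y)\|^2\le C\frac{n_c}NK_l^{-2b}. \tag{B.4}$$

Let $E_l=\sum_{c\in\mathcal C_l}\|\Delta_ce\|^2$, so that $\sum_lE_l\le1$. Use $e=z(Y)+\nu$ on $\mathcal G$, and (B.2) on its complement. This yields

$$\mathbb EE_l\le C\big(K_l^{-2a}+K_l/N\big). \tag{B.5}$$

**Step 3: stability.** A cube of level $l$ is drawn with probability $Q_l/K_l$. By orthogonality, (B.5) and (B.1),

$$\mathbb E\|\widetilde\Pi e\|^2\le1+\sum_{l<L:\,K_l>Q}\frac{K_l}Q\,\mathbb EE_l\le1+\frac{CL}Q\Big(K^{(1-2a)_+}+\frac{K^2}N\Big)\le C .$$

**Step 4: sampling error.** Given $Y$, the mean of $\widetilde\Pi$ is $\Pi$. The levels are drawn independently, and levels with $K_l\le Q$ are kept whole. Sampling without replacement has no more variance than sampling with replacement, so

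$$\mathbb E\big[\langle(\widetilde\Pi-\Pi)e,f(Y)\rangle^2\mid Y\big]\le\sum_{l<L:\,K_l>Q}\frac{K_l}Q\sum_{c\in\mathcal C_l}\|\Delta_ce\|^2\|\Delta_cf(Y)\|^2 .$$

The right side is always at most $K$, so $\mathcal G^c$ contributes at most $C/N$ to its mean. On $\mathcal G$, (B.4) gives $\|\Delta_cf(Y)\|^2\le CK_l^{-1-2b}$. By (B.5) and (B.1), the contribution of $\mathcal G$ is at most

$$\frac CQ\sum_{l<L:\,K_l>Q}\Big(K_l^{-2a-2b}+\frac{K_l^{1-2b}}N\Big)\le\frac C{Q^{1+2a+2b}}+\frac{CLK^{(1-2b)_+}}{QN}\le\frac CN .$$

**Step 5: truncation error.** It remains to bound

$$\langle(I-\Pi)e,f(Y)\rangle=\langle(I-\Pi)z(Y),(I-\Pi)f(Y)\rangle+\Sigma,\qquad\Sigma:=\langle\nu,(I-\Pi)f(Y)\rangle .$$

By Taylor's theorem, the first term has absolute value at most $CK^{-a-b}\le CN^{-1/2}$. The term $\Sigma$ needs more care, because the $\nu_i$ are not centered given $Y$.

For a list of points $\mathcal Y$ and a point $y$, fit $f$ by least squares on those points of $\mathcal Y\cup\{y\}$ that lie in the level-$L$ cube of $y$. Let $\operatorname{res}(y;\mathcal Y)$ be the residual at $y$. Write $Y_{-i}$ for the sample without $Y_i$, and $y\sim y'$ when two points share a level-$L$ cube. Then

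$$\Sigma=\frac1N\sum_i\nu_i\operatorname{res}(Y_i;Y_{-i}).$$

Every residual below is at most $\sqrt{N+1}$ in absolute value. By (B.2), the event $\mathcal G^c$ therefore contributes at most $C/N$ to each of the remaining bounds.

On $\mathcal G$, deleting one point or adding one point changes a Gram matrix by $\mathcal O(K/N)$. All fits below thus have Gram matrix at least $\frac1{4B}I$ and coefficient vector bounded by $C$. Adding a point $y'$ to a fit with coefficients $\vartheta$ changes them by

$$\tfrac KN(G')^{-1}\chi_c(y')\big(f(y')-\chi_c(y')^\top\vartheta\big),$$

where $G'$ is the new Gram matrix. Consequently, on $\mathcal G$ the residuals are bounded by $C$, and

$$\begin{aligned}|\operatorname{res}(y;Y)-\operatorname{res}(y;Y_{-i})|&\le C\tfrac KN\mathbf 1\{y\sim Y_i\},\\ |\operatorname{res}(Y_j;Y_{-j})-\operatorname{res}(Y_j;Y_{-ij})|&\le C\tfrac KN\mathbf 1\{Y_j\sim Y_i\}\qquad(j\ne i).\end{aligned} \tag{B.6}$$

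**Step 6: mean and variance of $\Sigma$.** Integrate out $Y_i$ in the $i$th term, and use (B.3) to subtract a sum that equals zero:

$$\mathbb E\Sigma=\frac1N\sum_i\mathbb E\int(e_i-z(y))\,p_i(y)\big[\operatorname{res}(y;Y_{-i})-\operatorname{res}(y;Y)\big]dy .$$

A level-$L$ cube has volume $1/K$, so (B.6) gives $|\mathbb E\Sigma|\le C/N$.

Next let $\Sigma_i=\frac1N\sum_{j\ne i}\nu_j\operatorname{res}(Y_j;Y_{-ij})$, which does not depend on $Y_i$. On $\mathcal G$, (B.6) gives

$$|\Sigma-\Sigma_i|\le\frac CN\Big(\bar\nu_i+\frac KN\sum_{j:\,Y_j\sim Y_i}\bar\nu_j\Big).$$

Apply Cauchy–Schwarz within each cube and use $n_c\le2BN/K$. This gives $\sum_i(\Sigma-\Sigma_i)^2\le CN^{-2}\sum_j\bar\nu_j^2\le C/N$. By Efron–Stein, $\operatorname{Var}\Sigma\le C/N$. Steps 4–6 together prove the second claim. □

## C CREDIT AND PARAMETER CONSISTENCY

### C.1 Credit Consistency Theorem 1

**Explanation.** We test the traces only against deterministic functions. Interaction then enters through one scalar error, and compression enters through Lemma 1.

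**Formal construction.** Let $P_t\varphi(x)=\int p_t(x,y,u_t)\varphi(y)\,dy$, and define $P_t^N$ in the same way with $U_t$ in place of $u_t$. Put $\epsilon_t=\|U_t(\Psi_t)-u_t(\Psi_t)\|_{\ell^2}$. By (A2) and (A3),

$$\|P_t\varphi\|_{s_2}\le B\|\varphi\|_\infty,\qquad\|(P_t^N-P_t)\varphi\|_\infty\le\epsilon_t\|\varphi\|_\infty .$$

The second bound also holds for $\ell^2$-valued $\varphi$. Let $\mathcal F_t$ be generated by the states up to time $t$ and the draws defining $\widetilde\Pi_1,\dots,\widetilde\Pi_t$. Then $\widehat e_t$ is $\mathcal F_t$-measurable. Inner products with $\widehat e_t$ are taken coordinatewise.

*Proof of Theorem 1.* **Step 1: population flow.** Let $\varrho_t$ be the supremum of $(\mathbb E\|U_t(\varphi)-u_t(\varphi)\|_{\ell^2}^2)^{1/2}$ over deterministic $\varphi:\mathcal X\to\ell^2$ bounded by one. Then $\varrho_0\le N^{-1/2}$. Write

$$(U_{t+1}-u_{t+1})(\varphi)=\big[U_{t+1}(\varphi)-U_t(P_t^N\varphi)\big]+U_t\big((P_t^N-P_t)\varphi\big)+(U_t-u_t)(P_t\varphi).$$

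The bracket averages conditionally independent centered terms. Thus $\varrho_{t+1}\le N^{-1/2}+(B+1)\varrho_t$, and

$$\varrho_t\le CN^{-1/2},\qquad\mathbb E\epsilon_t^2\le C/N. \tag{C.1}$$

**Step 2: trace size.** Given $\mathcal F_t$, Lemma 1 applies to each coordinate of $\widehat e_t$, with $p_i=p_t(X_t^i,\cdot,U_t)$. Its conclusions hold trivially for $\widetilde\Pi=I$. The features and the matrices $\widehat A_t$ are bounded. So (5) gives $\mathbb E\|\widehat e_{t+1}\|^2\le C+C\,\mathbb E\|\widehat e_t\|^2$, which proves the first claim.

**Step 3: credit.** The second claim holds at $t=0$ by (C.1). Suppose it holds at time $t$. For bounded $\varphi$,

$$\langle\widehat e_t,\varphi(X_{t+1})\rangle=\widehat m_t(P_t\varphi)+\langle\widehat e_t,(P_t^N-P_t)\varphi(X_t)\rangle+\langle\widehat e_t,\varphi(X_{t+1})-P_t^N\varphi(X_t)\rangle .$$

The second term is at most $\|\widehat e_t\|\epsilon_t\|\varphi\|_\infty$. The third has conditional second moment at most $\|\widehat e_t\|^2\|\varphi\|_\infty^2/N$. Cauchy–Schwarz and the induction hypothesis give

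$$\mathbb E\big|\langle\widehat e_t,\varphi(X_{t+1})\rangle-m_t(P_t\varphi)\big|\le C\|\varphi\|_\infty N^{-1/2}. \tag{C.2}$$

By the Markov property, $m_{t+1}(f)=u_{t+1}(\phi_{t+1}f)+\beta A_{t+1}m_t(P_tf)$. Subtracting this from the corresponding expression given by (5) yields

$$\begin{aligned}\widehat m_{t+1}(f)-m_{t+1}(f)={}&(U_{t+1}-u_{t+1})(\phi_{t+1}f)+\beta(\widehat A_{t+1}-A_{t+1})\,m_t(P_tf)\\&+\beta\widehat A_{t+1}\big[\langle\widehat e_t,f(X_{t+1})\rangle-m_t(P_tf)\big]\\&+\beta\widehat A_{t+1}\langle\widetilde\Pi_{t+1}\widehat e_t-\widehat e_t,f(X_{t+1})\rangle .\end{aligned}$$

Each line has expected norm at most $C\|f\|_{s_2}N^{-1/2}$. This follows from (C.1) for the first line, (C.2) for the second, and Lemma 1 with Step 2 for the third. □

### C.2 Memory Upper Bound Theorem 2

*Proof.* **Step 1: statistics.** Let $\Theta=(g_t,F_t,J_t,H_t)_{t<T}$, and let $\widehat\Theta$ be its empirical version. Theorem 1 controls $\widehat F_t$, (C.2) controls $\widehat J_t$, and (C.1) controls $\widehat H_t$. Also $|\widehat g_t-\widehat m_t(r_t(\cdot,u_t))|\le\|\widehat e_t\|\epsilon_t$. Hence $\mathbb E|\widehat\Theta-\Theta|\le CN^{-1/2}$.

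**Step 2: critic.** We have $|\Theta|\le C$, and (4) makes the critic a fixed polynomial in $\Theta$. So $|w^{\rm MF}|\le C$, and the critic is $C$-Lipschitz on a ball of fixed radius around $\Theta$. Outside that ball, the final projection keeps the error bounded. Therefore $|\widehat w-w^{\rm MF}|\le C|\widehat\Theta-\Theta|$. For private traces, $\widehat\Theta$ is bounded and the projection is unnecessary.

For ridge LSTD($\lambda$), the same argument applies once $\sum_t(F_t-\gamma J_t)$ is known to have a nonnegative quadratic form. This is the pathwise accretivity in Lemma 10 of Anonymous (2026), which we recheck. Along one trajectory, project the traces $\bar e_0,\dots,\bar e_{T-1}$ onto a fixed direction to obtain $x\in\mathbb R^T$. Let $x'=(0,x_0,\dots,x_{T-2})$. The projected features are $x-\beta x'$. Since $\phi_T=0$ and $|x'|\le|x|$, the quadratic form equals

$$(x-\gamma x')^\top(x-\beta x')\ge(|x|-\gamma|x'|)(|x|-\beta|x'|)\ge0 .$$

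Averaging over trajectories gives the claim, both for the mean-field matrix and for the private one.

**Step 3: finite precision.** Round every stored number to a multiple of $N^{-C'}$ after each record. Output zero if a stored number exceeds $N^{C'}$ in absolute value.

For Algorithm 1, consider the event that $\mathcal G$ holds in every slice. It depends only on the states, and on it all the matrices $G_c^{-1}$ are bounded. Each number stored during a slice is a sum of at most $N$ terms. Each term is a polynomial of bounded degree in previously stored numbers and entries of the $G_c^{-1}$, with total coefficient size at most $N^C$. Cube membership is decided from the current record and is unaffected by rounding.

By induction over the $T$ slices, all stored numbers are at most $N^C$ and their rounding errors are at most $N^{C-C'}$, with $C$ independent of $C'$. Take $C'\ge C+1$. Off this event the output is bounded, so by (B.2) its contribution to the expected error is negligible.

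Thus $\mathcal O(\log N)$ bits per number and per cube index suffice. Remark 1 gives the total for Algorithm 1. The private method stores $\mathcal O(N)$ numbers, and the same rounding argument applies to it without any exceptional event. □

## D MEMORY LOWER BOUND

### D.1 Information Contraction Lemmas

**Explanation.** Each grid cell will hide two correlated signs. The first slice gives noisy evidence about one sign, and the second slice gives noisy evidence about the other. We show that both noise levels multiply the information that a stored message carries about the later data.

**Formal construction.** An *$(n,\delta)$-observation* of a uniform sign $\xi$, with $\delta\le1$, is a list $Z$ of at most $n$ points. Given $\xi$, they are independent with densities $1+\xi\sigma_i\zeta$, where the $\sigma_i\in[-\delta,\delta]$ are deterministic. Put $\kappa(n,\delta)=\min\{1,2n\delta^2\}$.

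**Lemma 2** (Sub-Gaussian Posterior Mean)**.** *Let $\tau=\mathbb E[\xi\mid Z]$ and $\kappa=\kappa(n,\delta)$. Then $\mathbb E\tau^2\le\kappa$, and $\mathbb Ee^{x\tau}\le e^{\kappa x^2/2}$ for all real $x$.*

*Proof.* Since $|\tau|\le1$ and $\mathbb E\tau=0$, both claims hold with $1$ in place of $\kappa$.

Pinsker's inequality, applied to the posterior of $\xi$, gives $\mathbb E\tau^2\le2I(\xi;Z)$. Comparing each point with the uniform law gives $I(\xi;Z)\le\sum_i\sigma_i^2\int\zeta^2\le n\delta^2/4$. Hence $\mu:=\mathbb E\tau^2\le n\delta^2/2$.

By Bayes' rule, $\tau=\tanh\big(\sum_i\operatorname{artanh}(\sigma_i\zeta(Z_i))\big)$. Each summand lies in $[-\delta,\delta]$ and $\tanh$ is 1-Lipschitz. So changing one point changes $\tau$ by at most $2\delta$. Moreover $\mathbb E[\tau\mid\xi]=\mu\xi$, because $\mathbb E\tau=0$ and $\mathbb E[\xi\tau]=\mu$. The bounded-differences inequality, applied given $\xi$, yields

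$$\mathbb Ee^{x\tau}\le\cosh(\mu x)\,e^{n\delta^2x^2/2}\le e^{(\mu^2+n\delta^2)x^2/2}\le e^{n\delta^2x^2},$$

where the last step uses $\mu^2\le\mu\le n\delta^2$. □

**Lemma 3** (Two-Sided Contraction)**.** *Let $(Z_j,\xi_j,\omega_j,Y_j)$, $1\le j\le K$, be independent blocks, each a Markov chain in this order. Suppose $\xi_j,\omega_j$ are uniform signs with correlation $\rho$, $Z_j$ is an $(n,\delta_1)$-observation of $\xi_j$, and $Y_j$ is an $(n,\delta_2)$-observation of $\omega_j$. Put $\kappa_1=\kappa(n,\delta_1)$ and $\kappa_2=\kappa(n,\delta_2)$. Every $M$-bit function $W$ of $Z=(Z_j)_j$ satisfies*

$$I(W;Y)\le2\rho^2\kappa_1\kappa_2M .$$

*Proof.* **Step 1: one block.** Let $W'$ be conditionally independent of $(\xi_j,\omega_j,Y_j)$ given $Z_j$. Put $\tau_1=\mathbb E[\xi_j\mid Z_j]$ and $\tau_2=\mathbb E[\omega_j\mid Y_j]$. Let $\upsilon=\mathbb E[\xi_j\mid W']=\mathbb E[\tau_1\mid W']$.

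The variational inequality and Lemma 2 give $x\upsilon\le\mathrm{KL}(P_{Z_j\mid W'}\|P_{Z_j})+\kappa_1x^2/2$ for every $x$. Taking $x=\upsilon/\kappa_1$ and averaging gives $\mathbb E\upsilon^2\le2\kappa_1I(W';Z_j)$.

Given $W'$, the sign $\omega_j$ has mean $\rho\upsilon$. So the conditional law of $Y_j$ has density $1+\rho\upsilon\tau_2$ with respect to its marginal. Bounding KL by $\chi^2$ gives

$$I(W';Y_j)\le\rho^2\,\mathbb E\upsilon^2\,\mathbb E\tau_2^2\le2\rho^2\kappa_1\kappa_2\,I(W';Z_j).$$

**Step 2: all blocks.** This is the standard tensorization argument. The blocks are independent, and $Y_{<j}$ is independent of $(W,Y_j)$ given $Z_{<j}$. Hence

$$I(W;Y)=\sum_jI(W,Y_{<j};Y_j)\le\sum_jI(W,Z_{<j};Y_j).$$

Apply Step 1 with $W'=(W,Z_{<j})$, and use $\sum_jI(W,Z_{<j};Z_j)=I(W;Z)\le M\ln2$. □

### D.2 Memory Lower Bound Theorem 3

*Proof.* We show that an accurate learner detects a correlation between the signs in $f$ and the signs in $h$. Lemma 3 bounds the memory this takes. Two choices of grid then give the two terms of $\theta$.

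**Step 1: the target.** In (8) the agents are independent, and $(X_0,X_1,X_2)$ has density

$$\big(1+\zeta(z)f(x)\big)\big(1+h(x)\zeta(y)\big)\qquad\text{at }(z,x,y). \tag{D.1}$$

The trace is $\bar e_t=\beta^t\zeta(\bar X_0)$. Since $\int\zeta^2=1/12$, we get $g_2=\frac{\beta^2}{144}\int fh$ and $F_0=H_0=1/12$. All other statistics vanish. Therefore

$$w^{\rm MF}=\frac{\alpha\beta^2}{144}\int fh,\qquad V_0=\frac{\gamma^2}{12}\Big(\int fh\Big)\zeta .$$

The ridge target $g_2/(\eta+1/12)$ is also a fixed positive multiple of $\int fh$. An estimate $\widehat V_0$ gives the estimate $\alpha\lambda^2\int\zeta\widehat V_0$ of $w^{\rm MF}$, with error at most $C\int|\widehat V_0-V_0|$. So it suffices to treat $w^{\rm MF}$.

**Step 2: the prior.** Fix a nonzero smooth $\psi$ with compact support in $(0,1)^D$, with $\int\psi=0$ and $|\psi|\le1$. Divide $\mathcal X$ into $K=k^D$ equal cells; this $K$ is a free parameter of the present proof. Let $\psi_j$ be $\psi$ with its argument rescaled to cell $j$. For signs $\xi_j,\omega_j$, put

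$$f=\delta_1\sum_j\xi_j\psi_j,\qquad h=\delta_2\sum_j\omega_j\psi_j,\qquad\delta_1=c_0K^{-a},\quad\delta_2=c_0K^{-b}.$$

Derivatives of $f$ of order $\ell\le\lceil s_1\rceil$ are bounded by $Cc_0k^{\ell-s_1}$. Interpolating between the top two orders gives $\|f\|_{s_1}\le Cc_0$, and similarly $\|h\|_{s_2}\le Cc_0$. For a small constant $c_0\le1$, all these environments therefore lie in $\mathcal E_0$. By Step 1,

$$w^{\rm MF}=\Lambda\cdot\frac1K\sum_j\xi_j\omega_j,\qquad\Lambda=c_1K^{-a-b},$$

for a constant $c_1>0$. Under $\mathbb P_\rho$, let the pairs $(\xi_j,\omega_j)$ be iid pairs of uniform signs with correlation $\rho$.

**Step 3: an accurate learner tests the correlation.** Set

$$\rho=8\big(C_0N^{-1/2}/\Lambda+K^{-1/2}\big),$$

and suppose $\rho\le1$. The average of the $\xi_j\omega_j$ has variance at most $1/K$. Thus $\mathbb E_{\rho'}|\widehat w/\Lambda-\rho'|\le\rho/8$ for $\rho'\in\{0,\rho\}$. By Markov's inequality, thresholding $\widehat w/\Lambda$ at $\rho/2$ errs with probability at most $1/4$ under either law. The two laws of $\widehat w$ are therefore at total variation distance at least $1/2$.

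**Step 4: the test needs memory.** Let $W$ be the memory after slice $0$, and let $X=(X_1^i)_i$. By (D.1), the points of $X$ are iid uniform and independent of the signs. Choose an integer $n\ge1$ such that, with probability at least $3/4$, no cell contains more than $n$ of them. The choice $n=N$ always works. By a union bound over agents, so does any $n$ with

$$N\big(eN/(nK)\big)^n\le1/4. \tag{D.2}$$

Condition on the learner's random seed and on such an $X$. Let $Z_j$ and $Y_j$ list the time-0 and time-2 states of the agents that occupy cell $j$ at time 1. By (D.1), these blocks satisfy the hypotheses of Lemma 3, and $W$ is a function of $Z$.

The marginal laws of $W$ and $Y$ do not depend on $\rho$, and under $\mathbb P_0$ the two are independent. So the KL divergence of the law of $(W,Y)$ under $\mathbb P_\rho$ from its law under $\mathbb P_0$ equals $I(W;Y)$. By Pinsker's inequality and Lemma 3, their total variation distance is at most $\rho\sqrt{\kappa_1\kappa_2M}$.

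All later records are functions of $X$, $Y$ and independent uniform points. Removing the conditioning and using Step 3 gives $\frac12\le\frac14+\rho\sqrt{\kappa_1\kappa_2M}$. Hence

$$M\ge\frac1{16\rho^2\kappa_1\kappa_2},\qquad\kappa_1=\min\{1,2n\delta_1^2\},\quad\kappa_2=\min\{1,2n\delta_2^2\}. \tag{D.3}$$

In the last two steps, constants may also depend on $C_0$.

**Step 5: a coarse grid.** Take $K\asymp N^{1/(1+2a+2b)}$ and $n=N$. Then $N^{-1/2}/\Lambda\asymp K^{-1/2}$, so $\rho^2\asymp1/K$ and $\rho\le1$ for large $N$. Since $\kappa_1,\kappa_2\le1$, (D.3) gives

$$M=\Omega\big(N^{1/(1+2a+2b)}\big).$$

**Step 6: a fine grid.** Take $k=\lfloor c_2N^{1/(2s_1+2s_2)}\rfloor$, with $c_2$ small enough that $C_0N^{-1/2}/\Lambda\le1/16$. Then $K^{2a+2b}\asymp N$, and $\rho\le1$ for large $N$. There are three cases.

- If $a+b>1/2$, then $N/K\asymp K^{2a+2b-1}$ grows as a power of $N$, and $n=\lceil2eN/K\rceil$ satisfies (D.2). This gives $\kappa_1\le CK^{-(1-2b)_+}$ and $\kappa_2\le CK^{-(1-2a)_+}$. Hence $M=\Omega\big(K^{(1-2a)_++(1-2b)_+}\big)$. Together with Step 5, this gives $M=\Omega(N^\theta)$.
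- If $a+b<1/2$, then $N/K$ decays as a power of $N$, and a large constant $n$ satisfies (D.2). Hence $\kappa_1\kappa_2\le4n^2\delta_1^2\delta_2^2\le C/N$, and $M=\Omega(N)$.
- If $a+b=1/2$, then $N/K$ is bounded, and $n=\lceil\ln N\rceil$ satisfies (D.2). Hence $\kappa_1\kappa_2\le C\log^2N/N$, and $M=\Omega(N/\log^2N)$. □
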